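# An Accelerated Inertial Forward-Backward Method for Accretive Operators with a Rotation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a uniformly convex and $q$-uniformly smooth Banach space, let $A$ be Lipschitz and accretive, let $B$ be m-accretive, and suppose that $A+B$ has a zero. We introduce the *rotation gap* of an operator, which measures how far it stays, at all points and scales, from the generator of a plane rotation. If $A+B$ has a positive gap, a restarted viscosity forward-backward method with long inertial memory converges strongly and has residual $O(N^{-1-\varepsilon})$ after $N$ steps. The exponent $\varepsilon>0$ is not explicit and depends only on $X$ and on a lower bound for the gap. For $A=0$ the condition is also necessary: if the gap vanishes, no proximal method with prescribed coefficients improves on the order $1/N$ uniformly in the step size, the right-hand side and the starting point. We verify the condition for nonlinear sectorial operators in $L^p$, for a class of convex problems in $L^p$, and for all m-accretive operators on finite-dimensional spaces $X$ without Euclidean planes.

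**Mathematics Subject Classification:** 47H06, 47J25, 65J15

**Keywords:** Inertial method; accretive operator; forward-backward algorithm; acceleration; Banach space

## 1. Introduction

Given a real Banach space $X$ and accretive operators $A:X\to X$ and $B:X\to2^X$, we look for $z\in X$ with

$$0\in Az+Bz. \tag{1.1}$$

Three cases guide the discussion.

**Example 1** The equilibria of $u'+Au+Bu\ni0$ solve (1.1). Typically $X=L^p$, $B$ is a diffusion operator, possibly nonsymmetric, and $A$ is a reaction term.

**Example 2** In a Hilbert space, if $A$ is the gradient of a convex function and $B$ is a subdifferential, then (1.1) is a convex minimization problem.

**Example 3** In the Euclidean plane $\mathbb C$, let $A=0$ and $Bx=i\omega x$ with $\omega>0$. The trajectories of the evolution equation circle the solution without approaching it.

López, Martín-Márquez, Wang and Xu [11] studied forward-backward methods for (1.1) in uniformly convex and $q$-uniformly smooth spaces. An inertial term of the kind used by Alvarez and Attouch [1] was added by Cholamjiak and Shehu [6] and by Zhao and Chang [22]. With a contraction $f$ and $J^B_r=(I+rB)^{-1}$, the scheme of [22] reads

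$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_nJ^B_{r_n}(y_n-r_nAy_n).\end{cases} \tag{1.2}$$

Its analysis assumes $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ and begins by showing that the iterates are asymptotic to those without inertia. It therefore leaves open whether inertia makes the method faster, which is the reason for introducing it.

In Example 2, inertia does improve the order of convergence, by the work of Nesterov [14] and Güler [9]. For general nonexpansive maps, and hence for resolvents, Halpern's iteration has residual $O(1/N)$ in every normed space [18], and this order is optimal [7, 16]. Between these cases, semi-iterative methods exploit the shape of the spectrum of a linear operator [15]. Azizian et al. [2] used this theory to accelerate smooth nonlinear problems locally, near a solution. None of these arguments gives global acceleration for nonlinear accretive operators in Banach spaces, where neither an objective function nor a spectrum is available.

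We show that Example 3 is the only obstruction, in the following sense. Let $X$ be uniformly convex and $q$-uniformly smooth, and let $\delta(\cdot)$ be the rotation gap defined in (2.3).

- If $A$ is Lipschitz, $B$ is m-accretive, (1.1) is solvable and $\delta(A+B)>0$, then a multi-step inertial method converges strongly to the viscosity solution considered in [22], with residual $O(N^{-1-\varepsilon})$ (Theorem 3.1).
- For a single m-accretive operator and methods with prescribed coefficients, a positive gap is necessary and sufficient for a rate $o(1/N)$ that is uniform in the step size, the right-hand side and the starting point (Theorem 3.2).

The proof treats acceleration as a question of regularity in time. A positive gap forces proximal orbits to be almost Lipschitz. Hölder regularity then survives when the first difference in the algorithm is replaced by a difference of order $1+\varepsilon$.

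Several tools are borrowed. The inertial weights are the Grünwald–Letnikov coefficients (see [12]), and the reflected forward step is due to Malitsky and Tam [13]. We also use Bruck's affinity argument [4], Young's estimate for Stieltjes sums [21], and the blow-up and comparison techniques of Schauder theory (see [19]). The recursive restarts follow the pattern of a multigrid cycle. We do not determine the best $\varepsilon$, and our constants are large.

## 2. Preliminaries

Throughout, $X$ is uniformly convex and $q$-uniformly smooth, $1<q\le2$. Its duality map $j$ is normalized by $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$. By [20],

$$0\le\|x+y\|^q-\|x\|^q-q\langle y,j(x)\rangle\le C\|y\|^q,\qquad \|j(x)-j(y)\|\le C\|x-y\|^{q-1}. \tag{2.1}$$

We fix exponents

$$1/q<a<\gamma<\beta<1,\qquad \kappa=\tfrac12(q-1/a).$$

The letter $C$ denotes constants depending only on $X$ and these exponents. For a sequence we write $\Delta x_n=x_n-x_{n-1}$.

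An operator $F$ is accretive if $\langle g-g',j(x-x')\rangle\ge0$ whenever $g\in Fx$ and $g'\in Fx'$. It is m-accretive if, in addition, the nonexpansive maps $J_\lambda=J^F_\lambda=(I+\lambda F)^{-1}$, $\lambda>0$, are defined on all of $X$. If $(x,g)$ is the difference of two points of the graph of $F$ and $0<\mu\le\lambda$, then

$$\|x\|\le\|x+\mu g\|\le\|x+\lambda g\|\le\frac{2\lambda}{\mu}\|x+\mu g\|. \tag{2.2}$$

Indeed, $t\mapsto\|x+tg\|$ is convex and is minimal on $[0,\infty)$ at $0$, and $x+\lambda g=\frac\lambda\mu(x+\mu g)-(\frac\lambda\mu-1)x$.

**Proposition 1** ([17]) If $F$ is m-accretive and has a zero, then $J_\lambda u\to Qu$ strongly as $\lambda\to\infty$ for each $u\in X$, where $Q$ is the sunny nonexpansive retraction onto $F^{-1}(0)$.

**Proposition 2** (cf. [4]) Let $T$ be a nonexpansive self-map of a strictly convex space that preserves the mutual distances of $x_1,\dots,x_n$. Then $T(\sum c_kx_k)=\sum c_kTx_k$ for every convex combination.

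For two points this is strict convexity. In general, the two-point case shows that $T$ preserves the mutual distances of the points $(1-c_n)x_k+c_nx_n$, $k<n$, and induction applies.

Give the complexification $X_{\mathbb C}$ the norm $\|h\|=\max_{|\zeta|=1}\|\operatorname{Re}(\zeta h)\|$. The **rotation gap** of an m-accretive operator $F$ is

$$\delta(F)=\inf_{\substack{\lambda>0,\ c\in X\\ 0\ne h\in X_{\mathbb C}}}\ \frac1{\|h\|}\max_{|\zeta|\le1}\big\|J_\lambda\big(c+\operatorname{Re}((1+i)\zeta h)\big)-J_\lambda c-\operatorname{Re}(\zeta h)\big\|. \tag{2.3}$$

The quotient vanishes when, on some planar disc and up to a constant, $F$ acts as multiplication by $i/\lambda$. The gap is unchanged if $F$ is replaced by $x\mapsto c_1F(c_2x+x_0)-w$ with $c_1,c_2>0$.

For linear $F$, substituting $h=k+\lambda Fk$ shows that $\delta(F)>0$ exactly when $\|ik+\lambda Fk\|\ge c\|k\|$ for some $c>0$, all $\lambda>0$ and all $k$ in the complexified domain. This is the classical condition for $-F$ to generate a bounded analytic semigroup [8, Theorem II.4.6].

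**Lemma 2.1** Suppose that the quotient in (2.3) is at most $\eta$ at $(\lambda,c,h)$. Put $z=J_\lambda c$ and $w=(c-z)/\lambda\in Fz$. Then, for $t>0$ and $|\zeta|\le1$,

$$\big\|J_{t\lambda}\big(z+t\lambda w+\operatorname{Re}((1+it)\zeta h)\big)-z-\operatorname{Re}(\zeta h)\big\|\le(1+|1-t|)\,\eta\|h\|.$$

**Proof** By assumption there is $e$ with $\|e\|\le\eta\|h\|$ such that

$$w+\lambda^{-1}(\operatorname{Re}(i\zeta h)-e)\in F(z+\operatorname{Re}(\zeta h)+e). \tag{2.4}$$

Hence $J_{t\lambda}$ maps $z+t\lambda w+\operatorname{Re}((1+it)\zeta h)+(1-t)e$ to $z+\operatorname{Re}(\zeta h)+e$. The claim follows because $J_{t\lambda}$ is nonexpansive. ∎

**Lemma 2.2** For $\delta>0$ and any $\beta\in(0,1)$ there is $\Lambda=\Lambda(X,\delta,\beta)$ with the following property. If $F$ is m-accretive, $\delta(F)\ge\delta$, $\rho>0$ and $u_k=J_\rho^ku_0$, then

$$\|u_{n+l}-u_n\|\le\Lambda\,(l/n)^\beta\operatorname{diam}\{u_0,\dots,u_{2n}\},\qquad1\le l\le n.$$

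**Proof** The numbers $d_l(k)=\|u_{k+l}-u_k\|$ are nonincreasing in $k$. Suppose that there is a sequence of counterexamples with $\Lambda\to\infty$. We suppress its index.

*Step 1: normalization.* Choose $1\le H\le m\le n$ maximizing $(m/H)^\beta d_H(m)$. Since $d_H(m)$ is at most the diameter, $m/H\to\infty$. After rescaling, $d_H(m)=1$ and $\rho=1/H$. Maximality and monotonicity give

$$d_l(k)\le2(l/H)^\beta,\qquad d_H(k)\ge1\qquad(m/2\le k\le m,\ \ l\le m/2).$$

The function

$$\Psi(k)=\frac1H\sum_{1\le l\le m/2}e^{-l/H}d_l(k)$$

is nonincreasing and is at most $4$ on $[m/2,m]$. By subdividing this interval we find a subinterval on which the oscillation of $\Psi$ tends to $0$ and whose length divided by $H$ tends to infinity. Shift the indices so that a middle index of this subinterval is $0$, and translate so that $u_0=0$.

Let $Y$ be the ultrapower of $X$ along a free ultrafilter $\mathcal U$ on the index set. It is uniformly convex and satisfies (2.1), with $j$ acting coordinatewise.

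Suppose first that $H$ is constant along $\mathcal U$, and put $v_k=(u_k)_{\mathcal U}$. By the choice of the subinterval, $\|\Delta v_k\|$ is constant. By (2.2),

$$\|\Delta v_{k+1}\|\le\tfrac12\|\Delta v_k+\Delta v_{k+1}\|.$$

Strict convexity gives $v_k=kv_1$. This contradicts $\|v_H\|\ge1$ and $\|v_k\|\le2(k/H)^\beta$ for $k\geq1$.

Thus $H\to\infty$ along $\mathcal U$. The curve $v(t)=(u_{\lfloor tH\rfloor})_{\mathcal U}$, $t\in\mathbb R$, satisfies

$$\|v(t)-v(s)\|\le2|t-s|^\beta,\qquad\|v(1)-v(0)\|\ge1. \tag{2.5}$$

For $s>0$ the function $t\mapsto\|v(t+s)-v(t)\|$ is nonincreasing. By equicontinuity,

$$\int_0^\infty e^{-s}\|v(t+s)-v(t)\|\,ds=\lim_{\mathcal U}\Psi(\lfloor tH\rfloor),$$

which does not depend on $t$. Therefore $\|v(t+s)-v(t)\|$ does not depend on $t$ either.

*Step 2: averages of $v$ are trajectories.* Let $k\ge0$ be any sequence of integers with $\lim_{\mathcal U}k/H=t<\infty$. The maps $J_\rho^k$ induce a nonexpansive map $T$ of $Y$ with $Tv(s)=v(s+t)$. By Step 1, $T$ preserves distances on the curve. Let $\psi$ be a probability density with finite first moment, and put $w=\psi*v$. Proposition 2 and continuity give

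$$Tw(s)=w(s+t). \tag{2.6}$$

We claim that, if $w$ is $C^1$ and $\lambda>0$, the resolvents $J_\lambda$ induce a map $\mathbf J_\lambda$ of $Y$ with

$$\mathbf J_\lambda\big(w(s)-\lambda w'(s)\big)=w(s). \tag{2.7}$$

It suffices to treat $s=0$. Let $x_0$ and $c$ be representatives of $w(0)$ and $w(0)-\lambda w'(0)$, and put $x_k=J_\rho^kx_0$ and $y=J_\lambda c$. Since $-H\Delta x_k\in Fx_k$ and $(c-y)/\lambda\in Fy$, accretivity and (2.1) give

$$\|x_0-y\|^q-\|x_l-y\|^q\ge\frac q{\lambda H}\sum_{k=1}^l\langle c-y,j(x_k-y)\rangle. \tag{2.8}$$

The points $x_k$, $k\le H$, are uniformly bounded. For $l=H$ the left side is $O(1+\|y\|^{q-1})$, and the right side is $\frac q\lambda\|y\|^q+O(1+\|y\|^{q-1})$. Hence $y$ is bounded and $\mathbf J_\lambda$ is well defined.

Now take $l=\lfloor tH\rfloor$ with $0<t\le1$, and bound each summand in (2.8) from below by the smallest one. By (2.6), there is $t'\in[0,t]$ such that, in $Y$,

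$$\|w(0)-y\|^q-\|w(t)-y\|^q\ge\frac{qt}\lambda\langle c-y,j(w(t')-y)\rangle.$$

Put $e=w(0)-y$, so that $c-y=e-\lambda w'(0)$. Dividing by $t$ and letting $t\to0$ gives $0\ge\|e\|^q$. This proves (2.7).

*Step 3: extraction of a rotation.* By (2.5), some real linear functional of $v$ is nonconstant and grows sublinearly, so it is not a polynomial. The support of its distributional Fourier transform therefore contains a point $-\omega$ with $\omega>0$.

Fix $0<\eta<\min\{1,\delta/2\}$. There is a Schwartz function $\chi$, with Fourier transform supported in $(-\omega-\eta\omega,-\omega+\eta\omega)$, such that $W=\chi*v\ne0$. Since $\int\chi=0$, (2.5) shows that $W$ is bounded. Bernstein's inequality for functions with bounded spectrum, applied to $e^{i\omega t}W(t)$, gives

$$\sup\|W'+i\omega W\|\le\eta\omega\sup\|W\|.$$

Let $\psi_0$ be the probability density proportional to $(1+s^2)^{-2}$. After multiplying $\chi$ by a small constant, $|\chi|\le\psi_0$. Then $\psi_0+\operatorname{Re}(\zeta\chi)$ is a probability density for every $|\zeta|\le1$. Thus (2.7) applies to $w_0+\operatorname{Re}(\zeta W)$, where $w_0=\psi_0*v$.

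Choose $s$ with $\|W(s)\|\ge\frac12\sup\|W\|$, and put $h=W(s)$, $\lambda=1/\omega$ and $c=w_0(s)-\lambda w_0'(s)$. We obtain

$$\big\|\mathbf J_\lambda\big(c+\operatorname{Re}((1+i)\zeta h)\big)-\mathbf J_\lambda c-\operatorname{Re}(\zeta h)\big\|\le2\eta\|h\|,\qquad|\zeta|\le1.$$

The corresponding expressions for representatives of $c$ and $h$ are uniformly Lipschitz in $\zeta$, so their norms converge along $\mathcal U$ uniformly on the disc. Hence $\lim_{\mathcal U}\delta(F)\le2\eta<\delta$, a contradiction. ∎

For a finite sequence $e_0,\dots,e_H$ put

$$[e]_H=\max_{0\le k<l\le H}\Big(\frac H{l-k}\Big)^a\|e_l-e_k\|.$$

**Lemma 2.3** Let $[e]_H\le E$ and $[\varphi]_H\le\sigma E$ with $0\le\sigma\le1$, and let $\mu\ge0$. Suppose that $\langle\Delta e_k-\Delta\varphi_k+\mu e_k,j(e_k)\rangle\le0$ for $1\le k\le H$. Then

$$\|e_H-\varphi_H+\varphi_0\|^q+q\mu\sum_{k=1}^H\|e_k\|^q\le\|e_0\|^q+C\sigma^\kappa E^q.$$

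**Proof** Put $z_k=e_k-\varphi_k+\varphi_0$ and $P_k=j(z_k)-j(e_k)$. By (2.1) and the hypothesis,

$$\|z_k\|^q-\|z_{k-1}\|^q\le q\langle\Delta z_k,j(z_k)\rangle\le-q\mu\|e_k\|^q+q\langle\Delta z_k,P_k\rangle.$$

It remains to bound $\sum\langle\Delta z_k,P_k\rangle$. We have $P_0=0$. With $t=(l-k)/H$, we also have $\|z_l-z_k\|\le2Et^a$ and

$$\|P_l-P_k\|\le CE^{q-1}\min\{\sigma,t^a\}^{q-1}\le CE^{q-1}\sigma^\kappa t^{a(q-1-\kappa)}.$$

Following Young [21], associate with a partition $0=k_0<\dots<k_n=H$ the sum $\sum_s\langle z_{k_s}-z_{k_{s-1}},P_{k_s}\rangle$. If $n\ge2$, some interior point satisfies $k_{s+1}-k_{s-1}\le2H/(n-1)$. Removing it changes the sum by

$$|\langle z_{k_s}-z_{k_{s-1}},P_{k_{s+1}}-P_{k_s}\rangle|\le C\sigma^\kappa E^q(n-1)^{-a(q-\kappa)}.$$

These changes are summable because $a(q-\kappa)>1$. The sum for the trivial partition is also at most $C\sigma^\kappa E^q$. ∎

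**Lemma 2.4** Let $F$ be m-accretive, and suppose that $\Delta x_k+\rho g_k=\Delta\varphi_k$ with $g_k\in Fx_k$ for $1\le k\le H$. If $[x]_H\le E$ and $[\varphi]_H\le\sigma E$, where $E>0$ and $\sigma\le1$, then

$$\max_{0\le k\le H}\|x_k-J_\rho^kx_0\|\le C\sigma^{\kappa/q}E.$$

**Proof** Put $u_k=J_\rho^kx_0$, $e_k=x_k-u_k$ and $E'=E+[u]_H$. For $1\le n\le H$ we have $[e]_n\le(n/H)^aE'$ and $[\varphi]_n\le(n/H)^a\sigma E$. By accretivity, Lemma 2.3 applies on $[0,n]$ with $\mu=0$. It gives

$$\|e_n\|\le C(n/H)^a(\sigma E)^{\kappa/q}(E')^{1-\kappa/q}. \tag{2.9}$$

Since $\|u_{k+n}-u_k\|\le\|u_n-u_0\|\le\|x_n-x_0\|+\|e_n\|$, it follows that

$$E'\le2E+CE^{\kappa/q}(E')^{1-\kappa/q}.$$

Thus $E'\le CE$, and (2.9) proves the lemma. ∎

For $0<\varepsilon\le\frac12$ define the inertial weights by

$$\theta_1=\varepsilon,\qquad\theta_{k+1}=\frac{k-\varepsilon}{k+1}\,\theta_k. \tag{2.10}$$

**Lemma 2.5** Let $(x_n)_{n\le N}$ be constant for $n\le0$, and suppose that $\|x_n-x_{n-l}\|\le\Theta l^\gamma$ for all $n\le N$ and $l\ge1$. Put $Dx_n=x_n-\sum_{k\ge1}\theta_kx_{n-k}$. If $\varepsilon\le(\gamma-a)/2$, then, for $n\le N$ and $1\le l\le H$,

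$$\|(x_n-x_{n-l})-H^\varepsilon(Dx_n-Dx_{n-l})\|\le C\varepsilon\,\Theta H^\gamma(l/H)^a.$$

**Proof** Let $\tau_l=\prod_{k=1}^l(1-\varepsilon/k)$. Then $\theta_k=\tau_{k-1}-\tau_k=\varepsilon\tau_{k-1}/k$. Taking logarithms gives $e^{-2\varepsilon}l^{-\varepsilon}\le\tau_l\le(l+1)^{-\varepsilon}$. Hence

$$\sum_{k\ge1}\theta_k=1,\qquad\theta_k\le\varepsilon k^{-1-\varepsilon},\qquad0\le\theta_k-\theta_{k+1}\le2\varepsilon k^{-2-\varepsilon}.$$

Put $P_k=x_{n-k}-x_{n-l-k}$ and $\tilde x_k=x_{n-k}-x_n$. Rearranging the absolutely convergent series gives

$$Dx_n-Dx_{n-l}=\tau_lP_0+\sum_{k\le l}\theta_k(P_0-P_k)-\sum_{l<k\le2l}\theta_k\tilde x_k+\sum_{k>2l}(\theta_{k-l}-\theta_k)\tilde x_k.$$

Here $\|P_0-P_k\|\le2\Theta k^\gamma$ and $\|\tilde x_k\|\le\Theta k^\gamma$. For $k>2l$ we have $\theta_{k-l}-\theta_k\le C\varepsilon lk^{-2-\varepsilon}$. Since $\gamma<1$, each of the three sums has norm at most $C\varepsilon\Theta l^{\gamma-\varepsilon}$. The same bound holds for $(\tau_l-l^{-\varepsilon})P_0$.

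With $s=H/l\ge1$, the quantity to be estimated is therefore at most

$$\Theta l^\gamma(s^\varepsilon-1+C\varepsilon s^\varepsilon)\le C\varepsilon\Theta l^\gamma s^\varepsilon(1+\ln s)\le C\varepsilon\Theta l^\gamma s^{\gamma-a}.\qquad∎$$

## 3. Main Results

Let $A:X\to X$ be accretive and $L$-Lipschitz, and let $B$ be m-accretive. This includes the $\alpha$-inverse strongly accretive operators $A$ of order $q$ used in [11, 22], with $L=\alpha^{-1/(q-1)}$. The sum $F=A+B$ is m-accretive, since $I+\lambda F$ is onto for $\lambda L<1$ by the contraction principle.

A *pair* is a point $(x,g)$ with $g\in Fx$. One *step* uses one resolvent of $B$ and one value of $A$ to compute the pair

$$S_s(w)=\big(x,\ Ax+(w-x)/s\big),\qquad x=J_s^Bw.$$

Fix $0<\varepsilon\le\frac12$ and $r>0$, and put

$$K=2^{20},\qquad\lambda_m=r\,16^{m(1+\varepsilon)}/K\quad(m\ge0).$$

The *$m$-defect* of a pair at $u\in X$ is $\|x+\lambda_mg-u\|$. By (2.2), it bounds $\|x-J^F_{\lambda_m}u\|$.

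**The procedure $\mathcal P_m(u)$** takes a pair $(x,g)$ and returns a pair. For $m=0$ it returns $S_{\lambda_0}(u-\lambda_0Ax)$. For $m\ge1$, put $N=16^m$, $\alpha=r/(r+\lambda_m)$ and $x_{-1}=x_0=x$. With the weights (2.10), compute, for $0\le n<N$,

$$\begin{cases}y_n=x_n+\sum_{k=1}^n\theta_k(x_{n+1-k}-x_{n-k}),\\[2pt] (x_{n+1},g_{n+1})=S_{(1-\alpha)r}\big(\alpha u+(1-\alpha)(y_n-r(2Ax_n-Ax_{n-1}))\big).\end{cases} \tag{3.1}$$

Let

$$\bar x=\frac1N\sum_{n=1}^Nx_n,\qquad u'=\bar x+\frac{\lambda_{m-1}}{\lambda_m}(u-\bar x).$$

Starting from the original pair $(x,g)$, apply $\mathcal P_{m-1}(u')$ ten times and return the result.

**The outer iteration** uses a contraction $f$, an integer $t\ge0$ and a starting point $z_0$. For $m\ge1$ put

$$u_k=z_{m-1}+\frac{\lambda_k}{\lambda_m}\big(f(z_{m-1})-z_{m-1}\big),\qquad0\le k\le m.$$

Start from the pair $S_{\lambda_0}(u_0-\lambda_0Az_{m-1})$. For $k=1,\dots,m$ in turn, apply $\mathcal P_k(u_k)$ nine times. Then apply $\mathcal P_m(u_m)$ another $t$ times, and call the result $(z_m,v_m)$.

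**Theorem 3.1** Let $X$ be uniformly convex and $q$-uniformly smooth. For every $\delta>0$ there is $\varepsilon_0=\varepsilon_0(X,\delta)\in(0,\frac12]$ with the following property.

Let $A:X\to X$ be accretive and $L$-Lipschitz, let $B$ be m-accretive, and let $f:X\to X$ be a contraction with constant $\xi\in[0,1)$. Assume that

(i) $\Gamma=(A+B)^{-1}(0)\ne\emptyset$;

(ii) $\delta(A+B)\ge\delta$;

(iii) $0<\varepsilon\le\varepsilon_0$, $rL\le\varepsilon$ and $2^{-t}\le(1-\xi)/4$.

Then $z_m$ converges strongly to the unique point $z=Qf(z)$, where $Q$ is the sunny nonexpansive retraction onto $\Gamma$. Computing $z_1,\dots,z_m$ takes at most $(32+4t)16^m$ steps, and

$$v_m\in(A+B)z_m,\qquad\|v_m\|\le\frac{18KR}{(1-\xi)\,r\,16^{m(1+\varepsilon)}}, \tag{3.2}$$

where $R=\inf_{y\in\Gamma}(\|z_0-y\|+\|f(y)-y\|)$. In particular, the last output available after $N$ steps has residual $O(N^{-1-\varepsilon})$.

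**Proof** We take $\varepsilon_0\le(\gamma-a)/2$. Steps 1–3 concern one run of (3.1) from a pair $(x_0,g_0)$. Write

$$\lambda=\lambda_m=rN^{1+\varepsilon}/K,\quad p=J^F_\lambda u,\quad d=\|x_0+\lambda g_0-u\|,\quad Z=\max_{0\le n\le N}\|x_n-p\|.$$

Set $(x_n,g_n)=(x_0,g_0)$ for $n<0$, and define

$$\Theta=\max_{n\le N,\ l\ge1}l^{-\gamma}\|x_n-x_{n-l}\|,\qquad E=\Theta N^\gamma.$$

*Step 1: on every time scale, (3.1) is a perturbed proximal iteration.* We have $x_n-y_{n-1}=\Delta Dx_n$ and $\alpha/(1-\alpha)=r/\lambda$. So (3.1) says that, for $1\le n\le N$,

$$\Delta Dx_n+rg_n=r(Ax_n-2Ax_{n-1}+Ax_{n-2})+\frac r\lambda(u-x_n).$$

For an integer $H\ge1$ put

$$\rho=rH^\varepsilon,\qquad\varphi_n=x_n-H^\varepsilon Dx_n+\rho(Ax_n-Ax_{n-1}).$$

Then $\varphi_n$ is constant for $n\le0$, and

$$\Delta x_n+\rho g_n=\Delta\varphi_n+\frac\rho\lambda(u-x_n),\qquad1\le n\le N. \tag{3.3}$$

Since $\rho\|Ax_n-Ax_{n-1}\|\le\varepsilon\Theta H^\varepsilon\le\varepsilon\Theta H^{\gamma-a}$, Lemma 2.5 gives

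$$\|\varphi_n-\varphi_{n-l}\|\le C\varepsilon\,\Theta H^\gamma(l/H)^a,\qquad n\le N,\quad1\le l\le H. \tag{3.4}$$

*Step 2: a Hölder estimate.* We show that, for sufficiently small $\varepsilon_0$,

$$E\le C_1\max\{d,Z\},\qquad C_1=C_1(X,\delta). \tag{3.5}$$

We may assume $E>d$. Take $\Lambda$ from Lemma 2.2. Since $\gamma<\beta$, we can fix an integer $M\ge1$ with

$$2\Lambda M^{-\beta}(2M)^\gamma\le\tfrac14.$$

Let $c_0\in(0,1)$ be a constant to be chosen. Consider $n\le N$ and a lag $l$ with $H:=2Ml\le c_0N$. By (3.3), for all $k\le N$,

$$\Delta x_k+\rho(g_k-g_0)=\Delta\varphi_k+b_k,$$

where $b_k=0$ for $k\le0$ and $b_k=\frac\rho\lambda(u-\lambda g_0-x_k)$ for $k\ge1$. As $\|u-\lambda g_0-x_k\|\le d+E\le2E$, we have

$$H\|b_k\|\le2K(H/N)^{1+\varepsilon}E\le2Kc_0^{1-\gamma}\,\Theta H^\gamma.$$

Apply Lemma 2.4 on the window $[n-H,n]$ to the operator $F-g_0$, adding the partial sums of $b_k$ to $\varphi$. Its hypotheses hold with $\Theta H^\gamma$ in place of $E$ and with $\sigma=C\varepsilon+2Kc_0^{1-\gamma}$.

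Choose $c_0$ and $\varepsilon_0$, depending only on $X$ and $M$, so small that $\sigma\le1$ and the factor $\eta=C\sigma^{\kappa/q}$ in that lemma satisfies $2\eta(2M)^\gamma\le\frac14$. Then the proximal orbit $\hat x_0,\dots,\hat x_H$ of $F-g_0$, with step $\rho$ and $\hat x_0=x_{n-H}$, satisfies

$$\|\hat x_k-x_{n-H+k}\|\le\eta\,\Theta H^\gamma.$$

In particular, its diameter is at most $2\Theta H^\gamma$. Since $\delta(F-g_0)\ge\delta$, nonexpansiveness and Lemma 2.2 give

$$\|\hat x_H-\hat x_{H-l}\|\le\|\hat x_{Ml+l}-\hat x_{Ml}\|\le2\Lambda M^{-\beta}\Theta H^\gamma.$$

Therefore

$$\|x_n-x_{n-l}\|\le(2\Lambda M^{-\beta}+2\eta)(2M)^\gamma\,\Theta l^\gamma\le\tfrac12\Theta l^\gamma.$$

The maximum defining $\Theta$ is thus attained at a lag $l>c_0N/(2M)$. This gives $E\le2(2M/c_0)^\gamma Z$ and proves (3.5).

*Step 3: the average approximates the resolvent.* Take $H=N$, so that $\rho/\lambda=K/N$. Put $e_n=x_n-p$ and $g^*=(u-p)/\lambda\in Fp$. Then (3.3) becomes

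$$\Delta e_n-\Delta\varphi_n+\frac KNe_n=-\rho(g_n-g^*).$$

By accretivity and (3.4), Lemma 2.3 applies on each interval $[0,n]$ with $\sigma=C\varepsilon$. As $\|e_0\|\le d$, it gives

$$\|e_n-\varphi_n+\varphi_0\|^q+\frac{qK}N\sum_{k=1}^n\|e_k\|^q\le d^q+C\varepsilon^\kappa E^q. \tag{3.6}$$

Together with (3.4) and (3.5), this yields

$$Z\le d+CC_1\varepsilon^{\kappa/q}\max\{d,Z\}.$$

After a last reduction of $\varepsilon_0$, we have $Z\le2d$ and $E\le2C_1d$, and the right side of (3.6) is at most $2d^q$. Taking $n=N$ and using convexity, we obtain

$$\|\bar x-p\|\le(2/K)^{1/q}d\le2^{-9}d. \tag{3.7}$$

*Step 4: the procedure halves the defect.* We prove by induction on $m$ that

$$\mathcal P_m(u)\text{ reduces the }m\text{-defect at }u\text{ by at least one half.} \tag{3.8}$$

For $m=0$ we have $x=J^B_{\lambda_0}(x+\lambda_0g-\lambda_0Ax)$. Hence the new point $x^+$ satisfies $\|x^+-x\|\le d$, where $d$ is the old defect. The new defect is $\lambda_0\|Ax^+-Ax\|\le d/2$.

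Let $m\ge1$ and $\mu=\lambda_{m-1}$, so that $2\lambda/\mu\le2^7$. By (3.7),

$$\|u'-(p+\mu g^*)\|\le2^{-9}d.$$

By (2.2), the $(m-1)$-defect of the original pair at $u'$ is at most $2d$. Ten applications of $\mathcal P_{m-1}(u')$ reduce it to at most $2^{-9}d$. The resulting pair $(x,g)$ therefore satisfies

$$\|x-p+\mu(g-g^*)\|\le2^{-8}d.$$

Since $p+\lambda g^*=u$, (2.2) shows that its $m$-defect is at most $d/2$. This proves (3.8).

The cost $c_m$ of $\mathcal P_m$ satisfies $c_0=1$ and $c_m=16^m+10c_{m-1}$. Hence $c_m\le3\cdot16^m$.

*Step 5: the outer iteration.* Fix $m\ge1$ and put

$$p_m=J^F_{\lambda_m}f(z_{m-1}),\qquad g^*=\frac{f(z_{m-1})-p_m}{\lambda_m},\qquad d=\|z_{m-1}-p_m\|.$$

Then $\|u_k-(p_m+\lambda_kg^*)\|\le d$ for every $k$. Since $p_m=J^B_{\lambda_0}(p_m+\lambda_0g^*-\lambda_0Ap_m)$, the starting pair satisfies $\|x-p_m\|\le2d$. Its $0$-defect at $u_0$ is $\lambda_0\|Ax-Az_{m-1}\|\le3\lambda_0Ld\le d$.

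If a pair has $(k-1)$-defect at most $d$ at $u_{k-1}$, then by (2.2) its $k$-defect at $u_k$ is at most $2^7\cdot2d+d=257d$. Nine halvings bring this below $d$ again. Consequently

$$\|z_m-p_m\|\le\|z_m+\lambda_mv_m-f(z_{m-1})\|\le2^{-t}\|z_{m-1}-p_m\|. \tag{3.9}$$

Stage $m$ takes at most $(30+3t)16^m$ steps, which gives the stated total.

For $y\in\Gamma$ let $s_m(y)=\|J^F_{\lambda_m}f(y)-y\|$, so that $s_m(y)\le\|f(y)-y\|$. We have $\|p_m-y\|\le\xi\|z_{m-1}-y\|+s_m(y)$. By (3.9) and (iii),

$$\|z_m-y\|\le\frac{1+\xi}2\|z_{m-1}-y\|+2s_m(y). \tag{3.10}$$

For the fixed point $z$ of the contraction $Qf$, Proposition 1 gives $s_m(z)\to0$. Hence $z_m\to z$.

Finally, let $R_y=(\|z_0-y\|+\|f(y)-y\|)/(1-\xi)$. By (3.10), every $z_m$ lies within $4R_y$ of $y$. Therefore $f(z_{m-1})$ and $p_m$ lie within $5R_y$ of $y$. Now (3.9) gives $\lambda_m\|v_m\|\le18R_y$, and (3.2) follows. ∎

**Remark** The number $\varepsilon_0$ comes from a compactness argument, but the algorithm does not need to know it. Inequality (3.8) can be tested at every call. Start with $\varepsilon=\frac12$ and $rL\le\frac12$, and restart with both $\varepsilon$ and $r$ halved whenever the test fails. This happens finitely often. Step 5 uses (ii) only through (3.8), so the conclusions hold for the final run, in which $\varepsilon\ge\varepsilon_0/2$.

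We turn to necessity, with $A=0$. An *$N$-step proximal method* is a choice of numbers $s_n\in(0,1]$ and $h_{nk}\in\mathbb R$. Applied to the inclusion $w\in Bx$, with step size $r>0$ and starting point $u$, it computes

$$y_n=u-r\sum_{k<n}h_{nk}g_k,\qquad x_n=J^{B-w}_{s_nr}y_n,\qquad g_n=\frac{y_n-x_n}{s_nr},\qquad1\le n\le N.$$

This covers any combination of relaxation, anchoring at $u$, inertia and restarts with prescribed coefficients. The *worst-case residual* of the method is the least $W$ such that

$$r\|g_N\|\le W\operatorname{dist}(u,B^{-1}w)\qquad\text{for all }r>0,\ u\in X\text{ and }w\text{ in the range of }B.$$

Let $W_N(B)$ be the infimum of these numbers over all $N$-step methods. Let $P_N(B)$ be the worst-case residual of the plain proximal point algorithm, for which $s_n=h_{nk}=1$.

**Theorem 3.2** Let $B$ be an m-accretive operator on a uniformly convex and $q$-uniformly smooth space.

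(1) If $\delta(B)>0$, then $W_N(B)=O(N^{-1-\varepsilon})$ for some $\varepsilon>0$, and $P_N(B)=O(N^{-\beta})$ for every $\beta<1$.

(2) If $\delta(B)=0$, then $W_N(B)\ge1/(6N)$ and $P_N(B)\ge(eN)^{-1/2}$ for every $N$.

In particular, if either inequality in (2) fails for a single $N$, then $W_N(B)=O(N^{-1-\varepsilon})$ for some $\varepsilon>0$.

**Proof** (1) Apply Theorem 3.1 to $B-w$ with $A=0$, $z_0=u$, $f\equiv u$ and $t=2$. Every resolvent parameter is a prescribed fraction of $r$. Every argument of a resolvent is a prescribed affine combination of $u$ and earlier iterates. So this is a proximal method in the above sense. For values of $N$ between the ends of two stages, repeat the last step of the earlier stage. The bound on $P_N(B)$ follows from Lemma 2.2, because a proximal orbit has diameter at most $2\operatorname{dist}(u,B^{-1}w)$.

(2) Fix a method with worst-case residual $W$, and define rational functions by

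$$Y_n=1-\sum_{k<n}h_{nk}G_k,\qquad G_n(\sigma)=\frac{\sigma\,Y_n(\sigma)}{1+s_n\sigma}.$$

We claim that $W\ge|G_N(i\omega)|$ for every $\omega>0$. Fix $\tau>0$ with $\tau|Y_n(i\omega)|\le1$ for all $n$. Given $\eta>0$, take $\lambda,h,z,w$ as in Lemma 2.1. Run the method with $r=\omega\lambda$ and $u=z+\operatorname{Re}(\zeta h)$, where $|\zeta|=\tau$.

Since $J^{B-w}_\mu y=J^B_\mu(y+\mu w)$, Lemma 2.1 and induction give

$$y_n=z+\operatorname{Re}(Y_n(i\omega)\zeta h)+O(\eta\|h\|),\qquad rg_n=\operatorname{Re}(G_n(i\omega)\zeta h)+O(\eta\|h\|).$$

The implied constants depend only on the method and on $\omega$. Choose the argument of $\zeta$ so that $\|\operatorname{Re}(G_N(i\omega)\zeta h)\|=\tau|G_N(i\omega)|\,\|h\|$. As $\|u-z\|\le\tau\|h\|$, letting $\eta\to0$ proves the claim.

For the plain algorithm, $G_N(\sigma)=\sigma(1+\sigma)^{-N}$. Taking $\omega=N^{-1/2}$ gives the bound on $P_N(B)$.

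In general, $G_N$ has real coefficients, so $|G_N|\le W$ on the whole imaginary axis. Moreover, $G_N$ is bounded at infinity, $G_N'(0)=1$, and $G_N(\sigma)\prod_n(1+s_n\sigma)$ is a polynomial. Apply the maximum principle to $G_N$ in the right half-plane and to

$$G_N(\sigma)\prod_{n=1}^N\frac{1+s_n\sigma}{1-s_n\sigma}$$

in the left half-plane. On the circle $|\sigma|=1/(2N)$ this gives

$$|G_N(\sigma)|\le\Big(\frac{2N+1}{2N-1}\Big)^NW\le3W.$$

Cauchy's estimate for $G_N'(0)$ yields $1\le6NW$. ∎

## 4. Applications

We now verify condition (ii) of Theorem 3.1 in three settings. In Sections 4.1 and 4.2, $X$ is a closed subspace of real $L^p(\Omega)$, $1<p<\infty$, and $q=\min\{p,2\}$. For complex scalars and functions put

$$\iota(w)=\bar w|w|^{p-2},\qquad(v|w)=\int v\,\iota(w),\qquad\Sigma_\tau=\{\zeta:|\operatorname{Im}\zeta|\le\tau\operatorname{Re}\zeta\}\quad(\tau\ge1),$$

with $\iota(0)=0$. We use the standard scalar inequality

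$$|(w-v)(\iota(w)-\iota(v))|\le C_p\big(|w|^p-|v|^p-p\operatorname{Re}((w-v)\iota(v))\big), \tag{4.1}$$

where $C_p\ge1$. Both sides are comparable to $(|v|+|w|)^{p-2}|w-v|^2$.

### 4.1. Application to Equilibria of Sectorial Evolution Equations

Write $\zeta=s+it$ and $\partial=\partial_s-i\partial_t$. For a Lipschitz map $G:X\to X$ let

$$M(G;c,h)=\frac1\pi\int_{|\zeta|<1}\partial\big[G(c+\operatorname{Re}(\zeta h))\big]\,ds\,dt=\frac1\pi\int_0^{2\pi}G\big(c+\operatorname{Re}(e^{i\vartheta}h)\big)e^{-i\vartheta}\,d\vartheta.$$

The derivatives exist almost everywhere because $X$ is reflexive.

**Lemma 4.1** Let $F$ be m-accretive. If $(h-M(J_\mu;c,h)\,|\,h)\in\Sigma_\tau$ for all $\mu>0$, $c\in X$ and $h\in X_{\mathbb C}$, then $\delta(F)\ge1/(40\tau^2)$.

**Proof** Take $\eta,\lambda,h,z,w$ as in Lemma 2.1, and put $t=1/(2\tau)$ and $k=(1+it)h$. That lemma and the boundary formula for $M$ give

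$$\|M(J_{t\lambda};z+t\lambda w,k)-h\|_p\le4\eta\|k\|_p.$$

So $\Sigma_\tau$ contains a point within $4\eta$ of $it/(1+it)=(t^2+it)/(1+t^2)$. Hence $t/(2(1+t^2))\le8\tau\eta$, and $\eta\ge1/(40\tau^2)$. ∎

Call an operator *$\tau$-sectorial* if $(\partial g\,|\,\partial x)\in\Sigma_\tau$ almost everywhere, for every Lipschitz map $(x,g)$ from the unit disc into its graph. This holds for a closed linear operator with numerical range in $\Sigma_\tau$. It also holds for a Lipschitz, Gâteaux differentiable operator all of whose derivatives have numerical range in $\Sigma_\tau$.

**Theorem 4.1** Let $X$ be a closed subspace of real $L^p$, $1<p<\infty$. Let $A$ be Lipschitz and accretive, let $B$ be m-accretive, and let both be $\tau$-sectorial. Then

$$\delta(A+B)\ge\frac1{40(\tau+pC_p)^2}.$$

Thus, if (1.1) is solvable, Theorem 3.1 applies with $\varepsilon_0$ depending only on $X$ and $\tau$.

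**Proof** If $(x,g)$ is a Lipschitz map into the graph of $F=A+B$, then $(x,Ax)$ and $(x,g-Ax)$ are Lipschitz maps into the graphs of $A$ and $B$. So $F$ is $\tau$-sectorial.

Let $v=\partial[J_\mu(c+\operatorname{Re}(\zeta h))]$. Then $(h-v|v)\in\Sigma_\tau$ almost everywhere. With $T=\|h\|_p^p-\|v\|_p^p$, convexity gives

$$0\le p\operatorname{Re}(h-v|v)\le T\le p\operatorname{Re}(h-v|h).$$

By (4.1), $|(h-v|h)-(h-v|v)|\le C_pT$. Therefore $(h-v|h)\in\Sigma_{\tau+pC_p}$. Average over the disc and apply Lemma 4.1. ∎

For instance, $B$ may be a uniformly elliptic operator in divergence form, with bounded real, possibly nonsymmetric coefficients and Dirichlet conditions (see [5]). For $A$ one may take $Au=b\circ u$, where $b\in C^1(\mathbb R)$, $b(0)=0$ and $0\le b'\le L$.

### 4.2. Application to Convex Minimization in $L^p$

**Theorem 4.2** Let $\Omega$ have finite measure, let $1<p<\infty$, and let $F$ be m-accretive on $L^p(\Omega)$. Let $\Phi$ be proper, convex and lower semicontinuous on $L^2(\Omega)$. Suppose that, on bounded functions, each $J^F_\mu$ coincides with $(I+\mu\,\partial\Phi)^{-1}$ and is nonexpansive for the $L^\infty$ distance. Then $\delta(F)\ge1/(40p^2C_p^2)$. Thus, if $F$ has a zero, Theorem 3.1 applies to every splitting $F=A+B$ with $A$ Lipschitz and accretive and $B$ m-accretive.

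**Proof** Let $c$ and $h$ be simple functions. Let $\mathsf E$ be the conditional expectation onto a finite partition for which both are measurable, with cell measures $m_k>0$. A proximal map is a gradient, so $G=\mathsf EJ_\mu$ is a gradient on the range of $\mathsf E$. It is also nonexpansive for the maximum norm.

After mollification, every Jacobian $P$ of $G$ therefore satisfies $m_kP_{kl}=m_lP_{lk}$ and $\sum_l|P_{kl}|\le1$. As in the linear argument of [10], with $h_{kl}=\operatorname{sign}(P_{kl})h_l$,

$$(h-Ph|h)=\sum_km_k\Big(1-\sum_l|P_{kl}|\Big)|h_k|^p+\frac12\sum_{k,l}m_k|P_{kl}|(h_k-h_{kl})\big(\iota(h_k)-\iota(h_{kl})\big).$$

Adding (4.1) to the same inequality with $v$ and $w$ exchanged shows that every term lies in $\Sigma_{pC_p}$.

Average over the disc. The boundary formula for $M$ allows us to remove the mollification, then to refine the partition, and finally to pass from simple to general $c$ and $h$. Lemma 4.1 then applies with $\tau=pC_p$. ∎

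The hypothesis holds for the completely accretive subdifferentials of Bénilan and Crandall [3] with $0\in\partial\Phi(0)$. These include energies of $s$-Laplacian and total variation type. The residual in (3.2) is measured in $L^p$.

### 4.3. Application to Spaces without Euclidean Planes

**Theorem 4.3** Let $X$ be finite-dimensional, uniformly convex and $q$-uniformly smooth, with no subspace isometric to the Euclidean plane. Then the infimum of $\delta(F)$ over all m-accretive operators $F$ on $X$ is positive. Thus condition (ii) of Theorem 3.1 can be dropped, and $\varepsilon_0$ depends only on $X$.

**Proof** Otherwise there are operators for which (2.4) holds with $\eta\to0$. After rescaling, the vectors $h$ have norm one, and we may assume that they converge. Apply accretivity to (2.4) and $w\in Fz$. The limit $h$ then satisfies

$$\langle\operatorname{Re}(i\zeta h),j(\operatorname{Re}(\zeta h))\rangle\ge0,\qquad|\zeta|=1.$$

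So the periodic function $\vartheta\mapsto\|\operatorname{Re}(e^{i\vartheta}h)\|^q$ is nondecreasing, and hence equal to $1$. Then $\zeta\mapsto\operatorname{Re}(\zeta h)$ embeds the Euclidean plane isometrically in $X$, a contradiction. ∎

This applies to $\ell_p^d$ whenever $1<p<\infty$ is not an even integer. Indeed, a nonzero sum $\sum_k|a_k\cos\vartheta+b_k\sin\vartheta|^p$ is then not $C^\infty$, so it cannot be constant. On such a space, one inertial method with prescribed coefficients has residual $O(N^{-1-\varepsilon})$ uniformly over all m-accretive operators with a zero, where $\varepsilon=\varepsilon(p,d)>0$. By Example 3 and Theorem 3.2, no such method exists in the Euclidean plane.
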